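# Convex-Gradient PI Control of Passive Systems under Measurement Noise: Stability Guarantees and Exact Worst-Case Tracking Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study setpoint tracking for unknown $m$-input, $m$-output systems that are strictly equilibrium-independent passive with index $\rho$ and are observed in white noise of intensity $\sigma$. Cui, Jiang, Zhang and Shi analysed, without noise, PI controllers whose terms are gradients of convex neural networks. We add a decreasing gain and prove almost sure exact tracking from every initial state. This holds when the setpoint is feasible and the plant is bounded-input bounded-state, and is passive and detectable at every input the integrator can produce.

We then optimize over all causal controllers of linear growth. For plants with proper storage and equilibrium input in a compact set $K$, the least worst-case excess of $\rho\,\mathbb E\int_0^T|y-\bar y|^2$ over the initial storage is exactly $\sigma\sqrt T\,w(K)$, where $w$ is the Gaussian width. If $K$ lies in no hyperplane, the optimal controller is unique: it is the gradient of a time-dependent strictly convex function of the integrated error. This worst case includes large initial storages. For convex bodies and any fixed positive bound on the initial storage, the value is correct within a factor $0.61$ as $T\to\infty$.

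Finally, when $K$ is an $\ell_1$ ball and $T$ is large, a decentralized softplus network has a worst-case cost smaller than that of every linear controller by a factor of order $\sqrt{m/\log m}$.

## 1 Introduction

Integral action lets a controller find the input that holds a plant at a setpoint without a model of the plant. For equilibrium-independent passive (EIP) systems [3, 4], linear PI control has long been known to do this [5]. Cui, Jiang, Zhang and Shi [1] replaced both terms by gradients of strictly convex neural networks. Their main result, [1, Theorem 2], is a local stability and tracking guarantee that holds for all admissible weights.

That theorem leaves three matters open. It excludes noise, a limitation its authors point out. It does not say whether a different architecture could do better. The advantage over linear control is supported only by simulation. Related results give global output convergence in networks [2] and projected integral control of passive systems [6], again for exact measurements. Leaky integrators tolerate noise in power networks at the price of a steady-state error [7]. We ask: *what is the best tracking guarantee that any controller can give for EIP systems from noisy measurements, and which controllers give it?*

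**Contributions.**

1) We extend the stability and tracking guarantee of [1] to persistent measurement noise. This needs a detectability condition, which the noise-free claim of state convergence also needs (Theorem 1).

2) For plants with proper storage, we determine every achievable bound of the form "initial storage plus a function of the equilibrium input", with that input in a compact set. When the set lies in no hyperplane, each bound on the boundary of the achievable region is attained by exactly one controller, a convex-gradient integral law (Theorem 2). For convex bodies and long horizons, the lower bound survives up to a constant at arbitrarily small initial storage (Theorem 3).

3) For sparse equilibrium inputs and long horizons, we prove a worst-case gap between a decentralized softplus network and all linear controllers. The gap grows without bound with the dimension (Theorem 4).

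Several ingredients come from elsewhere. Theorem 1 adapts stochastic approximation [8, 9]. The upper bounds use the backward heat equation argument of continuous-time online learning [10, 11], together with the link between passivity and regret [12]. The form of our achievability criterion goes back to Cover [13]; see also [14]. The optimal law is the pricing rule of the Kyle model of informed trading [15, 16], and our Gaussian tests use the bridge schedule of that model. The test plants use energy tanks [17].

The main new step is the converse. An informed trader sees the order flow and can bear losses. A plant is a deterministic differential equation that sees only its input, must be passive at every equilibrium, and must turn stored energy into squared tracking error. We prove that such plants still force the exact bound and the controller. Converse passivity theorems such as [18] derive passivity from robust stability, and do not address this optimal cost.

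## 2 Background and Preliminaries

The plant is
$$\dot x=f(x,u),\qquad y=h(x), \tag{1}$$
with $u,y\in\mathbb R^m$, $x$ in an open subset $\mathcal X$ of a Euclidean space, and $f,h$ locally Lipschitz. The setpoint is $\bar y$ and the tracking error is $e=y-\bar y$. The integrated noisy measurement is
$$z_t=\int_0^t e\,dt'+\sigma W_t, \tag{2}$$
where $W$ is a standard Brownian motion.

We write $\|z\|_t=\sup_{t'\le t}|z_{t'}|$ and $\mathcal F_t$ for the history of $z$. The law of $\sigma W$ on $[0,T]$ is $Q$. Throughout, $\xi\sim N(0,I_m)$, and $g^*$ denotes a convex conjugate.

**Definition 1 (Gaussian width).** For a nonempty compact $K\subset\mathbb R^m$, let $h_K(s)=\max_{\theta\in K}\theta^\top s$ and $w(K)=\mathbb E\,h_K(\xi)$.

**Definition 2 (Admissible controller).** A controller on $[0,T]$ is *admissible* if $u_t$ is a progressively measurable functional of $z$ with $|u_t|\le C(1+\|z\|_t)$ for some $C$. It is *linear* if, in addition, $z\mapsto u_t$ is affine for each $t$.

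Admissible controllers may be discontinuous and time-varying, and may have unlimited memory. Every causal controller with bounded output is admissible.

## 3 Problem Statement

### 3.1 Passivity and detectability

**Assumption 1 (Strict EIP, as in [1]).** There is a nonempty set $\mathcal U^*\subset\mathbb R^m$ such that each $u^*\in\mathcal U^*$ has a unique equilibrium $x^*$, with output $y^*$. There is a $C^1$ storage $S(\cdot,x^*)$, positive definite about $x^*$, with
$$\dot S\le-\rho|y-y^*|^2+(y-y^*)^\top(u-u^*). \tag{3}$$

The index $\rho>0$ is fixed. We call $(x^*,u^*)$ a *tracking equilibrium* if $y^*=\bar y$. A storage is *proper* if its sublevel sets are compact. The next assumption is used only for convergence of the state.

**Assumption 2 (Detectability).** For each $u^*\in\mathcal U^*$, the only solution on $\mathbb R$ that has $u\equiv u^*$ and $y\equiv y^*$ and stays in a compact subset of $\mathcal X$ is $x\equiv x^*$.

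### 3.2 Steady-state and transient objectives

The steady-state objective is $y(t)\to\bar y$. The transient cost is
$$J_T=\mathbb E\int_0^T|e|^2dt .$$

An *instance* consists of a plant satisfying Assumption 1, a tracking equilibrium $(x^*,u^*)$ with proper storage, and an initial state. Its initial storage is $S_0=S(x(0),x^*)$. The controller does not know the instance. Lemma 1 in the appendix shows that the closed loop has a unique law when $\sigma>0$.

An instance is *regular* if the plant is $C^\infty$ on $\mathbb R^{3m+2}$, $\mathcal U^*=\mathbb R^m$, the storages are quadratic, and every constant input gives a globally asymptotically stable equilibrium. All our lower bounds, and the uniqueness statement, use only regular instances.

## 4 Convex-Gradient PI Control

### 4.1 Neural-PI control with a decreasing gain

Consider
$$u=k(t)\,p(-e-n)+r(s),\qquad ds=-k(t)\,dz, \tag{4}$$
with $p=\nabla g^{(P)}$ and $r=\nabla g^{(I)}$. Both potentials are convex and $C^2$, and $g^{(I)}$ is strictly convex. Their gradients and Hessians are bounded, as holds for softplus networks by induction over layers. By moving a constant into $r$, we take $p(0)=0$.

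White noise cannot be fed to a nonlinearity, so the proportional term uses an estimate $e+n$ of the error. The process $n$ is any progressively measurable process, for example the error of a filter driven by $z$.

The gain $k$ is $C^1$, positive and nonincreasing, with $k(0)=1$ and
$$\int_0^\infty k\,dt=\infty,\qquad \nu:=\mathbb E\int_0^\infty k^2\big(\sigma^2+\min\{|n|,k\}\big)dt<\infty. \tag{5}$$
For $\sigma=0$, $n=0$ and $k\equiv1$, this is the controller of [1]. The choice
$$k(t)=(1+t)^{-1/2}\big(1+\log(1+t)\big)^{-1} \tag{6}$$
gives $\nu\le\sigma^2+1$ for every $n$.

### 4.2 Time-dependent potentials

On a finite horizon, with $\sigma>0$, we use the integral law
$$u_t=\nabla\Phi(t,s_t),\qquad s_t=-z_t. \tag{7}$$
The following combines (3) with the regret argument of [11, Theorem 1].

**Proposition 1 (Potential bound).** Let $\Phi$ be $C^{1,2}$ for $t<T$ and continuous up to $T$. Suppose $|\nabla\Phi(t,s)|\le C(1+|s|)$ and $\partial_t\Phi+\frac{\sigma^2}2\Delta\Phi\le0$. Then, for every instance,
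$$\mathbb E\,S(x(T),x^*)+\rho J_T\le S_0+\Phi(0,0)+\sup_s\{u^{*\top}s-\Phi(T,s)\}.$$

*Proof.* Itô's formula gives $\Phi(T,s_T)\le\Phi(0,0)+\int_0^Tu^\top ds$. Hence
$$\int_0^T(u-u^*)^\top dz\le\Phi(0,0)+u^{*\top}s_T-\Phi(T,s_T).$$
Since $\mathbb E\|z\|_T^2<\infty$ by Lemma 1, the left side has mean $\mathbb E\int_0^T(u-u^*)^\top e\,dt$. Now integrate (3). ∎

## 5 End-to-End Guarantees

### 5.1 Stability and output tracking under noise

A *closed-loop equilibrium* is a pair $(x^*,s^*)$ such that $(x^*,r(s^*))$ is a tracking equilibrium. Let $B(s,s^*)$ be the Bregman distance of $g^{(I)}$.

**Theorem 1 (Stability and tracking).** Let Assumption 1 and (5) hold, and let $(x^*,s^*)$ be a closed-loop equilibrium of (1), (4).

(a) If $S(\cdot,x^*)$ is proper, solutions exist for all time from every initial state, and
$$J_T\le\frac{2\,(S_0+B(s_0,s^*)+C\nu)}{\rho\,k(T)} .$$
Here $C$ depends only on $\rho$ and the two potentials.

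(b) Let Assumption 2 hold, and let $r(s^*)$ be interior to $\mathcal U^*$. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $|x(0)-x^*|+|s_0-s^*|+\nu<\delta$, then with probability at least $1-\epsilon$ the solution stays within $\epsilon$ of $(x^*,s^*)$ and converges to a closed-loop equilibrium.

(c) Let Assumption 2 hold, let $r(\mathbb R^m)\subset\mathcal U^*$, and suppose that bounded inputs keep each plant trajectory in a compact subset of $\mathcal X$. Then, from every initial state, the solution converges almost surely to a closed-loop equilibrium.

In (b) and (c), convergence implies $y(t)\to\bar y$. With the gain (6), part (a) gives $J_T=O(\sqrt T\log T)$. The proof, in Appendix A.1, uses $k(t)S+B$ in place of the Lyapunov function $S+B$ of [1].

**Remark 1.** Theorem 2 of [1] asserts asymptotic stability under Assumption 1 alone, but its Lyapunov derivative is only semidefinite. Appending an undamped, unobservable oscillator preserves Assumption 1 and destroys convergence, so some detectability is necessary. Closed-loop equilibria also need not be isolated (Section 6), so the limit may differ from $(x^*,s^*)$.

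### 5.2 Exact transient performance

From now on $\sigma>0$. Fix $T>0$, a nonempty compact $K\subset\mathbb R^m$, and a function $R:K\to[0,\infty)$. A controller *achieves* $R$ if
$$\rho J_T\le S_0+R(u^*)\qquad\text{for every instance with }u^*\in K. \tag{8}$$
Define the convex functions
$$g(s)=\sup_{\theta\in K}\{\theta^\top s-R(\theta)\},\qquad G(t,s)=\mathbb E\,g\big(s+\sigma\sqrt{T-t}\,\xi\big).$$

**Theorem 2 (Achievable bounds and uniqueness).**

(a) Some admissible controller achieves $R$ if and only if $G(0,0)\le0$. In that case $u_t=\nabla G(t,-z_t)$ achieves $R$.

(b) Suppose $G(0,0)=0$ and $K$ lies in no affine hyperplane. Then $G(t,\cdot)$ is strictly convex for $t<T$, and every admissible controller achieving $R$ equals $\nabla G(t,-z_t)$, $dt\times Q$-almost everywhere.

In particular, taking $R$ constant,
$$\min_{\text{controllers}}\ \sup_{\text{instances},\,u^*\in K}\ (\rho J_T-S_0)=\sigma\sqrt T\,w(K). \tag{9}$$

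The proof is in Appendices A.2–A.5. Sufficiency is Proposition 1. For necessity, we build a passive plant that imitates an arbitrary response $e=H(t,u)$, stores the supplied energy, and releases it as tracking error just before $T$. We then choose $H$ at random, with a Gaussian parameter that the controller can learn only gradually. A lower bound on the expected supply gives (a), and its equality case gives (b).

Thus worst-case optimality forces an integrator followed by the gradient of a strictly convex function, which is the integral structure postulated in [1]. The optimal potential depends on time, and we do not claim that a finite network represents it exactly. Under the hypotheses of Theorem 1(c), switching to (4) at time $T$ also gives almost sure exact tracking.

**Remark 2.** A time-invariant law loses at most a factor $\sqrt2$ in (9). Following the smoothing method of [19], put $g_0(s)=\mathbb E\,h_K(s+\lambda\xi)$ with $\lambda=\sigma\sqrt{T/2}$. Then $g_0\ge h_K$, $g_0(0)=\lambda w(K)$, and
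$$\Delta g_0=\lambda^{-1}\mathbb E\,\xi^\top\nabla h_K(s+\lambda\xi)\le w(K)/\lambda .$$
Apply Proposition 1 to $\Phi=g_0+\sigma^2w(K)(T-t)/(2\lambda)$.

The exact converse uses large initial storages. The next result shows that the same order is unavoidable when the initial storage is arbitrarily small.

**Theorem 3 (Small initial storage).** Let $K$ be compact and convex with nonempty interior, and fix $\bar S>0$. Let $J_T^*$ be the infimum, over admissible controllers, of the supremum of $J_T$ over instances with $u^*\in K$ and $S_0\le\bar S$. As $T\to\infty$,
$$\big(2-2\log2-o(1)\big)\,\sigma\sqrt T\,w(K)\ \le\ \rho J_T^*\ \le\ \bar S+\sigma\sqrt T\,w(K).$$

Here $2-2\log 2>0.61$. The proof, in Appendix A.6, uses responses that never draw on stored energy.

### 5.3 Decentralized softplus control versus linear control

For $D>0$ and an integer $1\le\ell\le m$, let
$$K_\ell=\{\theta:|\theta|_\infty\le D,\ |\theta|_1\le\ell D\}.$$
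This set covers step changes of size at most $D$ in at most $\ell$ unknown input channels. Write $\operatorname{sp}(x)=\log(1+\exp x)$, and set
$$\Lambda=1+\log\frac{2m}{\ell},\qquad \beta=\frac{\sqrt{2\Lambda}}{\sigma\sqrt T},\qquad \gamma_t=\Lambda-1+\frac{\sigma^2\beta^2t}2,$$
$$\Phi(t,s)=\frac D\beta\sum_{i=1}^m\big[\operatorname{sp}(\beta s_i-\gamma_t)+\operatorname{sp}(-\beta s_i-\gamma_t)\big]. \tag{10}$$
This is a strictly convex network with $2m$ neurons and a bias that is affine in time. Each $u_i$ depends only on $t$ and $s_i$.

**Theorem 4 (Separation from linear control).** Consider instances with $u^*\in K_\ell$.

(a) The controller (7), (10) satisfies $\rho J_T\le S_0+\sigma D\ell\sqrt{2\Lambda T}$.

(b) For every linear controller and every $S_0>0$, the supremum of $\rho J_T$ over instances with initial storage $S_0$ is at least
$$S_0+\sigma D\sqrt{\ell mT}-\rho\sigma^2m .$$
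A constant-gain integrator achieves $\rho J_T\le S_0+\sigma D\sqrt{\ell mT}$.

The proof is in Appendix A.7. For fixed $S_0$ and $T\to\infty$, the ratio of the worst-case costs is asymptotically at least $\sqrt{m/(2\ell\Lambda)}$. This holds even against centralized, time-varying linear controllers of any order. For the box $\ell=m$, formula (9) gives $\sigma Dm\sqrt{2T/\pi}$, so linear control is asymptotically suboptimal even for $m=1$.

## 6 Examples

The two models in [1] have the form
$$\dot\delta=\Gamma y,\qquad M\dot y=-Ny+u-u_0-E\psi(E^\top\delta),\qquad \delta\perp\mathbf 1 .$$
Here $M,N$ are positive diagonal matrices, $E$ is the incidence matrix of a connected graph, and $\Gamma$ is the orthogonal projection onto $\mathbf 1^\perp$. Assumption 1 holds with the energy centred at the equilibrium [1, Appendix B].

If $u$ and $y$ stay at their equilibrium values, then $E(\psi(E^\top\delta)-\psi(E^\top\delta^*))=0$. Multiplying by $\delta-\delta^*$ and using strict monotonicity of $\psi$ gives $\delta=\delta^*$. So Assumption 2 holds.

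A kernel vector $(\tilde\delta,\tilde y)$ of the Jacobian has $\tilde y\in\operatorname{span}\mathbf 1$ and $\mathbf 1^\top N\tilde y=0$. Hence $\tilde y=0$, and then $\tilde\delta=0$ because $\psi_j'>0$. The implicit function theorem shows that $\mathcal U^*$ is open. Varying $\delta^*$ gives a continuum of tracking equilibria.

**Vehicle platooning.** Here $\psi_j(x)=b_jx$ with $b_j>0$, so the plant is affine and asymptotically stable. Theorem 1(c) applies whenever a closed-loop equilibrium exists. The transient upper bounds also apply.

**Power system frequency control.** Here $\psi_j(x)=b_j\sin x$ on $(-\pi/2,\pi/2)$. Theorem 1(b) applies at each closed-loop equilibrium. The storage is not proper on this domain, so we make no global claim.

## 7 Conclusions

The Neural-PI guarantee extends to persistent measurement noise under the hypotheses of Theorem 1. For the worst-case criterion (9) with a full-dimensional input set, a convex-gradient integral law is the only optimal admissible controller.

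The lower bounds concern the whole EIP class. The hard plants are nonlinear, depend on the horizon and the controller, and have a continuum of tracking equilibria. A particular plant may allow a much smaller cost and may benefit from proportional action. We do not treat process noise or control-effort penalties. The exact constant in Theorem 3 remains open.

## References

[1] W. Cui, Y. Jiang, B. Zhang, Y. Shi. Structured Neural-PI control with end-to-end stability and output tracking guarantees. NeurIPS, 2023. arXiv:2305.17777.

[2] W. Cui, Y. Jiang, B. Zhang, Y. Shi. Structured Neural-PI control for networked systems: stability and steady-state optimality guarantees. arXiv:2206.00261.

[3] G. Hines, M. Arcak, A. Packard. Equilibrium-independent passivity: a new definition and numerical certification. Automatica, 2011.

[4] J. W. Simpson-Porco. Equilibrium-independent dissipativity with quadratic supply rates. arXiv:1709.06986.

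[5] B. Jayawardhana, R. Ortega, E. García-Canseco, F. Castaños. Passivity of nonlinear incremental systems: application to PI stabilization of nonlinear RLC circuits. Systems & Control Letters, 2007.

[6] N. Vanspranghe, P. Lorenzetti, L. Paunonen, G. Weiss. Projected integral control of impedance passive nonlinear systems. arXiv:2506.14267.

[7] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, F. Dörfler. Robust decentralized secondary frequency control in power systems: merits and trade-offs. arXiv:1711.07332.

[8] H. Robbins, S. Monro. A stochastic approximation method. Ann. Math. Statist., 1951.

[9] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. Optimizing Methods in Statistics, 1971.

[10] N. Harvey, C. Liaw, V. Sanches Portella. Continuous prediction with experts' advice. arXiv:2206.00236.

[11] Z. Zhang, H. Yang, A. Cutkosky, I. Paschalidis. Improving adaptive online learning using refined discretization. arXiv:2309.16044.

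[12] H. Abdelraouf, G. Piliouras, J. S. Shamma. Passivity, no-regret, and convergent learning in contractive games. arXiv:2503.22850.

[13] T. Cover. Behavior of sequential predictors of binary sequences. Trans. Fourth Prague Conference on Information Theory, 1967.

[14] D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. arXiv:1508.05170.

[15] A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.

[16] K. Back, F. Cocquemas, I. Ekren, A. Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.

[17] S. Stramigioli. Energy-aware robotics. Mathematical Control Theory I, Springer, 2015.

[18] S. Z. Khong, A. van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148.

[19] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[20] I. Karatzas, S. Shreve. Brownian Motion and Stochastic Calculus. Springer, 1991.

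## A Proofs

### A.1 Proof of Theorem 1

**Energy inequality.** Let $L$ bound $|p|$, the Lipschitz constant of $p$, and $\Delta g^{(I)}$. Put $\mu=k^2(\sigma^2+\min\{|n|,k\})$.

Monotonicity and $p(0)=0$ give $e^\top p(-e-n)\le L|n|$. Young's inequality gives $k^2e^\top p\le\frac\rho2k|e|^2+\frac{L^2}{2\rho}k^3$. Together,
$$k^2e^\top p(-e-n)\le\tfrac\rho2k|e|^2+Ck^2\min\{|n|,k\}.$$
Let $V=kS+B$ and $u^*=r(s^*)$. By (3), Itô's formula and $\dot k\le0$,
$$V(t_2)+\frac\rho2\int_{t_1}^{t_2}k|e|^2\le V(t_1)+C\int_{t_1}^{t_2}\mu-\sigma\int_{t_1}^{t_2}k\,(r(s)-u^*)^\top dW. \tag{11}$$

The martingales $\sigma\int k\,r(s)^\top dW$ and $\sigma\int k\,dW$ are bounded in $L^2$, so they converge. Neither depends on the equilibrium. Hence, outside one null set, (11) holds for all closed-loop equilibria at once.

With $t_1=0$, the right side of (11) is a nonnegative submartingale with mean at most $V(0)+C\nu$. Up to the maximal existence time, therefore,
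$$P\Big(\sup_t\Big[V(t)+\frac\rho2\int_0^tk|e|^2\Big]>\lambda\Big)\le\frac{V(0)+C\nu}\lambda. \tag{12}$$
The function $B(\cdot,s^*)$ is convex with a unique minimizer, so it is proper. Thus $s$ is bounded and $\int k|e|^2<\infty$ almost surely. If $S$ is proper, (12) excludes finite escape. Taking expectations in (11) then proves (a).

**Constant inputs.** Suppose Assumption 2 holds and the input is a constant in $\mathcal U^*$. On a forward or backward limit set of a precompact solution, the storage is constant. By (3), the output there equals its equilibrium value, so the limit set is the equilibrium. It follows that the equilibrium is asymptotically stable. Since the storage is nonincreasing, the equilibrium is also the only precompact solution on $\mathbb R$.

**Convergence.** Consider a sample path, outside a null set, on which $(x,s)$ stays in a compact subset of $\mathcal X\times r^{-1}(\mathcal U^*)$. The proportional term $u^P=kp(-e-n)$ satisfies $|u^P|\le Lk\min\{1,|e|+|n|\}$, so
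$$|u^P|^3\le4L^3\big(k|e|^2+\mu\big). \tag{13}$$
Hence $u^P\in L^3(0,\infty)$. Also $s_{t+\tau}-s_t\to0$, uniformly for bounded $\tau$, by Cauchy–Schwarz and convergence of $\sigma\int k\,dW$.

Suppose $(x,s)(t_j)\to(x^\circ,s^\circ)$ with $t_j\to\infty$. Then $u(t_j+\cdot)\to r(s^\circ)$ in $L^1_{\rm loc}$. The Arzelà–Ascoli theorem gives a precompact solution on $\mathbb R$ through $x^\circ$ with constant input $r(s^\circ)$. So $x^\circ$ is the equilibrium for that input.

Since $\int k=\infty$ and $\int k|e|^2<\infty$, we can choose $t_j$ with $e(t_j)\to0$. The limit $(x^\circ,s^\circ)$ is then a closed-loop equilibrium. Apply (11) at this equilibrium with $t_1=t_j$. The right side tends to zero uniformly in $t_2\ge t_j$, so $s\to s^\circ$. Every limit point of $x$ is then $x^\circ$.

Under the hypotheses of (c), $u$ is bounded, so almost every path has the required compactness. This proves (c).

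**Stability.** Choose a closed ball $\mathcal N$ about $x^*$, of radius less than $\epsilon/2$, inside the region of attraction for the input $u^*$. Choose $c>0$ so that $\Omega=\{x\in\mathcal N:S\le c\}$ lies in the interior of $\mathcal N$. Under $u^*$, the set $\Omega$ is invariant, and the flow maps it into $\{S\le c/2\}$ at some time $\tau$.

Inputs from (4) are uniformly bounded. Gronwall's inequality therefore gives $\delta'>0$ with the following property. If $x(t)\in\Omega$ and $\int_t^{t+\tau}|u-u^*|\le\delta'$, then $x$ stays in $\mathcal N$ on $[t,t+\tau]$ and $x(t+\tau)\in\Omega$.

Suppose the supremum in (12) and $\int\mu$ are both at most a sufficiently small $\lambda$. Then $s$ stays in a closed ball of radius less than $\epsilon/2$ that $r$ maps into $\mathcal U^*$. By (13), the condition on $u$ holds on every window. Thus $x(0)\in\Omega$ implies that $x$ stays in $\mathcal N$ forever, and the convergence step applies. The excluded event has probability at most $(V(0)+(C+1)\nu)/\lambda$. This proves (b). ∎

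### A.2 The closed-loop law

**Lemma 1.** Let $\sigma>0$, and let $e_t$ be a progressively measurable functional of $z$ such that, on every path and for every $t\le T$,
$$\int_0^t|e|^2\le C_0+C_1\int_0^t\|z\|_{t'}^2\,dt'.$$
Then (2) has a unique law. Its density with respect to $Q$ on $\mathcal F_t$ is
$$Z_t(e)=\exp\Big(\sigma^{-2}\int_0^te^\top dz-\tfrac12\sigma^{-2}\int_0^t|e|^2\Big).$$
Moreover, $\mathbb E\|z\|_T^2\le C(1+C_0)$, where $C$ depends only on $C_1,\sigma,T,m$.

*Proof.* Stop when $|z|=N$. Novikov's condition holds for the stopped drift. Under the resulting law, Doob's and Gronwall's inequalities give the moment bound for the stopped path, uniformly in $N$. So the probability of stopping tends to zero as $N\to\infty$, and $\mathbb E_QZ_T=1$. Girsanov's theorem gives existence. Applied to the stopped version of any solution, it gives uniqueness [20, §§3.5, 5.3]. ∎

For an instance, (3) gives
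$$S(t)+\frac\rho2\int_0^t|e|^2\le S_0+\frac1{2\rho}\int_0^t|u-u^*|^2. \tag{14}$$
So the plant has no finite escape for any path $z$, and Lemma 1 applies. For a fixed controller, its constants depend on the instance only through $S_0$ and $u^*$.

In the remaining lemmas, an admissible controller is fixed.

### A.3 Passive plants that realize a test

A *test* is a Borel map $H:[0,T]\times\mathbb R^m\to\mathbb R^m$ with $|H(t,u)|\le C(1+|u|)$. Write $\mathbb E_H$ for expectation under the law of (2) with $e_t=H(t,u_t)$.

**Lemma 2 (Realization).** Fix a test $H$, a vector $\theta\in\mathbb R^m$ and $S_0>0$. With $e_t=H(t,u_t)$, put
$$A_t=S_0+\int_0^t\big(e^\top(u-\theta)-\rho|e|^2\big),\qquad X=S_0+\int_0^Te^\top(u-\theta).$$
The supremum of $\rho J_T$ over regular instances with $u^*=\theta$ and initial storage $S_0$ is at least
$$\mathbb E_H\big[X\,\mathbf 1\{\min\nolimits_{t\le T}A_t>0\}\big].$$

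*Proof. Step 1: smoothing.* Let $\tau\dot{\bar u}=u-\bar u$ with $\bar u_0=0$. Then $\bar u\to u$ in $L^2(dt\times Q)$ as $\tau\to0$. Also, $C_c^\infty((0,T)\times\mathbb R^m)$ is dense in $L^2$ of the law of $(t,u_t)$ under $dt\times Q$. We can therefore choose smooth compactly supported $H_j$, and then $\tau_j$, such that
$$e^j_t:=H_j(t,\bar u_t)\to H(t,u_t)\quad\text{in }L^2(dt\times Q).$$
Let $A^j,X^j,Z_T^j$ be the quantities formed from $e^j$. Along a subsequence they converge $Q$-almost surely to those of the test, uniformly in $t$ for $A^j$. Choose $\varepsilon=\varepsilon_j\to0$ so that $H_j=0$ for $t\ge T-\varepsilon$.

*Step 2: the plant.* Its states are $q,v\in\mathbb R^m$, $\eta=(\hat t,\bar u)\in\mathbb R^{1+m}$, and a tank variable $\zeta\in\mathbb R$.

Let $\chi=\chi(\zeta)\in[0,1]$ be smooth, zero for $\zeta\le\varepsilon$, and one for $\zeta\ge2\varepsilon$. Let $\omega$ be smooth and supported in $[T-\varepsilon,T]$, with $\int\omega^2=\varepsilon^{-3}$. For a unit vector $\iota$, put
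$$\hat H=H_j(\hat t,\bar u)+\omega(\hat t)\,\zeta\iota,\qquad b=u-\theta-\varepsilon q,\qquad \phi=\big(1,(u-\bar u)/\tau_j\big).$$
The plant has output $y=\bar y+e$, where $e=\chi\hat H+(1-\chi)v$, and dynamics
$$\dot q=e,\qquad \varepsilon\dot v=(1-\chi)b-\rho v,\qquad \dot\eta=\chi\phi-(1-\chi)\eta,$$
$$\dot\zeta=\frac\chi\zeta\big(\hat H^\top b-\rho|\hat H|^2-\varepsilon\eta^\top\phi\big)-(1-\chi)\zeta .$$
Here $\chi/\zeta$ is zero for $\zeta\le\varepsilon$, so the plant is smooth.

For any $u^*\in\mathbb R^m$, the state with $q=q^*:=(u^*-\theta)/\varepsilon$ and all other coordinates zero is an equilibrium with output $\bar y$. The storage
$$S=\tfrac\varepsilon2\big(|q-q^*|^2+|v|^2+|\eta|^2\big)+\tfrac12\zeta^2$$
satisfies
$$\dot S=e^\top(u-u^*)-\rho\big(\chi|\hat H|^2+|v|^2\big)-(1-\chi)\big(\varepsilon|\eta|^2+\zeta^2\big). \tag{15}$$
Since $|e|^2\le\chi|\hat H|^2+|v|^2$, inequality (3) holds.

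For $u\equiv u^*$, a bounded orbit with $\dot S\equiv0$ has $v\equiv0$, and either $\chi\equiv1$ or $(\eta,\zeta)\equiv0$. The first case is impossible because $\hat t$ would be unbounded. In the second, $\dot v=0$ forces $q=q^*$. By LaSalle's principle, the equilibrium is unique and globally asymptotically stable.

Take $u^*=\theta$. Start with $\zeta=\sqrt{2S_0}$ and all other coordinates zero. This is a regular instance with initial storage $S_0$.

*Step 3: the cost.* Take $j$ large enough that $\zeta(0)>2\varepsilon$. Let $t_1$ be the first time $\zeta=2\varepsilon$, or $T$ if there is none. On $[0,t_1]$ we have $\chi=1$, $v=0$ and $\hat t=t$, so (15) gives
$$\rho\int_0^t|e|^2=S_0-S(t)+\int_0^te^\top(u-\theta). \tag{16}$$
While $\|z\|_t\le N$, admissibility and (14) bound $u$, $\bar u$, $\int_0^t|e|^2$ and $q$ by a constant $C_N$ independent of $j$. In particular, if $\|z\|_{t_1}\le N$ and $t_1<T$, then $S(t_1)\le C_N\varepsilon$, after enlarging $C_N$.

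Fix $\delta,N,N'>0$, and define
$$\mathcal E_j=\{\min A^j>\delta,\ \|z\|_{T-\varepsilon}\le N\}\in\mathcal F_{T-\varepsilon}.$$
For large $j$ we have $t_1>T-\varepsilon$ on $\mathcal E_j$. Otherwise (16) would give $A^j_{t_1}=S(t_1)\le C_N\varepsilon<\delta$. Hence, on $\mathcal E_j$, the plant error equals $e^j$ up to time $T-\varepsilon$, and the closed-loop density at that time equals $Z_T^j$.

Suppose also that $\|z\|_T\le N$. There are two cases.

- If $t_1=T$, then $\int_0^T|e|^2\ge4\varepsilon^2\int\omega^2=4/\varepsilon$.
- If $t_1<T$, then (16) and Cauchy–Schwarz on $[T-\varepsilon,t_1]$ give $\rho\int_0^T|e|^2\ge X^j-C_N\sqrt\varepsilon$.

By Lemma 1, the closed-loop probability of $\|z\|_T>N$ is at most $C/N^2$, uniformly in $j$. So, for large $j$,
$$\rho J_T\ge\mathbb E_Q\big[Z^j_T\min\{X^j,N'\}\mathbf 1_{\mathcal E_j}\big]-CN'/N^2-C_N\sqrt\varepsilon .$$
On $\mathcal E_j$ we have $X^j\ge A^j_T>0$. Apply Fatou's lemma as $j\to\infty$. Then let $N\to\infty$, $N'\to\infty$ and $\delta\to0$, in that order. ∎

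### A.4 Gaussian tests

Fix $0<T'<T$. Put $a(t)=\sigma\sqrt T/(T-t)$ on $[0,T']$, and $a=0$ afterwards. Given a Borel map $c(t,u)$ of linear growth, draw $\xi\sim N(0,I)$ and use the test
$$H(t,u)=a(t)\big(c(t,u)-\xi\big). \tag{17}$$
Expectations now refer to the joint law of $(\xi,z)$. We abbreviate $c(t,u_t)$ to $c$.

**Lemma 3 (Posterior).** For $t\le T'$, the law of $\xi$ given $\mathcal F_t$ is $N(\hat\xi_t,(1-t/T)I)$, where
$$\sigma\sqrt T\,\hat\xi_t=-z_t+\int_0^ta\,(c-\hat\xi)\,dt'. \tag{18}$$
The process (18) is $\sigma$ times an $\mathcal F_t$-Brownian motion.

*Proof.* The logarithm of the density in Lemma 1 is quadratic in $\xi$. So the posterior is Gaussian, with precision $1+\sigma^{-2}\int_0^ta^2=T/(T-t)$ and mean
$$\hat\xi_t=(1-t/T)\,\sigma^{-2}\int_0^ta\,(ac\,dt'-dz).$$
Differentiating gives (18). Its negative is the innovation $z_t-\int_0^t\mathbb E[e_{t'}\mid\mathcal F_{t'}]dt'$, a continuous martingale with quadratic variation $\sigma^2tI$. Lévy's characterization completes the proof. ∎

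The plant cannot compute $\hat\xi$, because it sees only $u$. The next lemma supplies a substitute. It requires an approximate fixed point, since $c$ changes the law under which conditional expectations are taken.

**Lemma 4 (Self-consistent test).** Let $\theta(\xi)$ be bounded and Borel. For every $\delta>0$ there is a bounded Borel $c$ such that, under the law produced by (17),
$$\mathbb E\int_0^{T'}|c-\bar\xi_t-d_t|^2dt\le\delta,$$
where
$$\bar\xi_t=\mathbb E[\xi\mid u_t],\qquad d_t=\frac{u_t-\mathbb E[\theta(\xi)\mid u_t]}{1+|u_t|}.$$

*Proof.* The function
$$\Psi(\xi,u)=\xi\,\mathbf 1\{|\xi|\le N\}+\frac{u-\theta(\xi)}{1+|u|}$$
is bounded. For any $c$, the mean square of $\mathbb E[\Psi\mid u_t]-\bar\xi_t-d_t$ is at most $\mathbb E|\xi|^2\mathbf 1\{|\xi|>N\}$. Fix $N$ so that this is at most $\delta/(4T)$.

Divide $[0,T']$ into blocks $[t_i,t_{i+1})$ of length $\tau$. Suppose $c$ is defined before $t_i$. Let $P^i$ be the joint law obtained by setting the drift to zero from $t_i$ onwards. On the next block, define $c$ as a Borel version of the conditional expectation of $\Psi(\xi,u_t)$ given $(t,u_t)$ under $dt\times P^i$. We may take $|c|\le\sup|\Psi|$.

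Let $P$ be the final law. Up to time $t_{i+1}$, the drifts of $P$ and $P^i$ differ on one block only. Their relative entropy is therefore $O(\tau)$, and Pinsker's inequality bounds their total variation distance by $O(\sqrt\tau)$. The constants do not depend on $i$ or $\tau$.

For any Borel $\varphi(t,u)$ with $|\varphi|\le1$, the block integral of $\varphi^\top(\Psi-c)$ has mean zero under $P^i$. Its mean under $P$ is thus $O(\tau^{3/2})$. Choose $\varphi$ in the direction of $\mathbb E_P[\Psi\mid u_t]-c$ and sum over blocks:
$$\mathbb E_P\int_0^{T'}\big|\mathbb E_P[\Psi\mid u_t]-c\big|\,dt=O(\sqrt\tau).$$
The integrand is bounded, so the same estimate holds for its square. Take $\tau$ small. ∎

### A.5 Proof of Theorem 2

**Sufficiency.** The function $g$ is convex and Lipschitz. So $G$ is smooth for $t<T$, has bounded gradient, and solves $\partial_tG+\frac{\sigma^2}2\Delta G=0$. Since $u^{*\top}s-g(s)\le R(u^*)$, Proposition 1 gives (8) when $G(0,0)\le0$.

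**Reduction to tests.** Suppose the controller achieves $R$. Fix a test and $\theta\in K$. Lemma 2 gives
$$\mathbb E_H\Big[\mathbf 1\{\min A>0\}\int_0^Te^\top(u-\theta)\Big]\le R(\theta)+S_0\,P_H(\min A\le0).$$
The variable $Y=\int_0^T(|e||u-\theta|+\rho|e|^2)$ is integrable, and its law does not depend on $S_0$. The last term is at most $S_0P_H(Y\ge S_0)$, which tends to zero as $S_0\to\infty$. Hence $\mathbb E_H\int_0^T e^\top(u-\theta)\le R(\theta)$ on $K$.

The left side is an affine function $\alpha+\theta^\top\bar s$ of $\theta$. The inequality on $K$ says that $\alpha+g(\bar s)\le0$. Therefore
$$\mathbb E_H\int_0^Te^\top(u-\theta)\,dt\le g^*(\theta)\qquad\text{for all tests }H\text{ and all }\theta\in\mathbb R^m. \tag{19}$$

**Necessity.** Define
$$\theta=\theta(\xi)=\nabla g(\sigma\sqrt T\xi),\qquad \kappa=\mathbb E\,\xi^\top\theta,\qquad M_t(x)=\nabla G(t,\sigma\sqrt Tx).$$
The vector $\theta$ exists almost surely and is bounded. Fenchel's equality gives
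$$\mathbb E\,g^*(\theta)=\sigma\sqrt T\,\kappa-G(0,0). \tag{20}$$

Use the test of Lemma 4 with $\delta\le1$. By Lemma 3, $\mathbb E[\theta\mid\mathcal F_t]=M_t(\hat\xi_t)$. The vectors $\hat\xi_t$ and $\xi-\hat\xi_t$ are independent centred Gaussians, so $\mathbb E[\xi-\hat\xi_t\mid\xi]=(1-t/T)\xi$. Also, $\xi-\bar\xi_t$ and $\hat\xi_t-\bar\xi_t$ have mean zero given $u_t$. These facts yield
$$\begin{aligned}
\mathbb E(\bar\xi_t+d_t-\xi)^\top(u_t-\theta)
&=\mathbb E(\xi-\hat\xi_t)^\top\theta+\mathbb E(\hat\xi_t-\bar\xi_t)^\top M_t(\hat\xi_t)+\mathbb E(1+|u_t|)|d_t|^2\\
&=(1-t/T)\,\kappa+\mathbb E\,I_t,
\end{aligned}$$
where
$$I_t=(\hat\xi_t-\bar\xi_t)^\top\big(M_t(\hat\xi_t)-M_t(\bar\xi_t)\big)+(1+|u_t|)|d_t|^2 .$$
Convexity of $G(t,\cdot)$ gives $I_t\ge0$.

The quantity $\mathbb E\int_0^{T'}|c|^2$ is bounded independently of $\delta$, because $d_t$ is bounded and $\mathbb E|\bar\xi_t|^2\le m$. By (2) and admissibility, $\mathbb E\int_0^{T'}|u-\theta|^2\le C_{T'}$. Replacing $c$ by $\bar\xi+d$ thus changes the expected supply by at most $C_{T'}\sqrt\delta$.

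Now average (19) over $\xi$ and use (20). On $[0,T']$ we have $a(t)(1-t/T)=\sigma/\sqrt T\le a(t)$. We obtain
$$G(0,0)+\frac\sigma{\sqrt T}\,\mathbb E\int_0^{T'}I_t\,dt\le\frac{\sigma\kappa\,(T-T')}{\sqrt T}+C_{T'}\sqrt\delta. \tag{21}$$
Letting $\delta\to0$ and then $T'\to T$ gives $G(0,0)\le0$. This proves (a).

**Strict convexity.** For $t<T$ and a unit vector $\iota$, the function $\iota^\top\nabla^2G\,\iota$ is a Gaussian convolution of the nonnegative measure $\partial_\iota^2g$. If it vanishes at one point, that measure is zero, so $\lambda\mapsto g(\lambda\iota)$ is affine. But $g(\lambda\iota)\ge\lambda\theta^\top\iota-R(\theta)$ for all real $\lambda$ and all $\theta\in K$. This forces $\theta^\top\iota$ to be constant on $K$, contrary to the hypothesis of (b). Hence $\nabla^2G$ is positive definite.

**Uniqueness.** Let $G(0,0)=0$. Choose a sequence of tests with $T'\to T$ and $\delta\to0$ for which the right side of (21) tends to zero. Fix $t_0<T$. All limits below are on $[0,t_0]$, under $dt\times P$, where $P$ runs through the corresponding laws.

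By (21), $I\to0$ in $L^1$. The Hessian of $G$ is uniformly positive definite on compact subsets of $[0,t_0]\times\mathbb R^m$, and $\hat\xi,\bar\xi$ are bounded in $L^4$. Hence $\hat\xi-\bar\xi\to0$ in $L^2$. Also $d\to0$ in $L^2$, so Lemma 4 gives
$$c-\hat\xi\to0\quad\text{in }L^2. \tag{22}$$

The maps $M_t$ are uniformly Lipschitz for $t\le t_0$, and $\bar\xi_t$ is a function of $u_t$. Comparing both terms with $M_t(\bar\xi_t)$ shows that
$$\mathbb E[\theta\mid u_t]-M_t(\hat\xi_t)\to0\quad\text{in }L^2 .$$
Next, $|u_t-\mathbb E[\theta\mid u_t]|^2/(1+|u_t|)\le I_t$ and $\theta$ is bounded. So $u_t-\mathbb E[\theta\mid u_t]\to0$ in measure. Finally, (18) and (22) give $\sigma\sqrt T\hat\xi_t+z_t\to0$ in $L^2$. Combining these three limits,
$$u_t-\nabla G(t,-z_t)\to0\quad\text{in measure}. \tag{23}$$

By Lemma 3, in its own filtration $z$ is a scaled Brownian motion with drift $a(c-\hat\xi)$. The relative entropy of its law on $[0,t_0]$ with respect to $Q$ is therefore at most
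$$\frac1{2\sigma^2}\,\mathbb E\int_0^{t_0}a^2|c-\hat\xi|^2\,dt\to0 .$$
So these laws converge to $Q$ in total variation. The functional in (23) does not depend on the test, and must therefore vanish $dt\times Q$-almost everywhere on $[0,t_0]$. Letting $t_0\to T$ proves (b).

For constant $R$ we have $G(0,0)=\sigma\sqrt T\,w(K)-R$. The supremum in (9) is nonnegative, since $S_0=0$ is allowed. So (a) gives (9). ∎

### A.6 Proof of Theorem 3

The upper bound is (9). For the lower bound, let $K$ contain the closed ball of radius $r_0$ about $\theta_c$. Fix $\delta\in(0,1)$, and set
$$K'=(1-\delta)K+\delta\theta_c,\qquad T'=(1-\delta)T,\qquad \lambda=\frac{\rho\sigma}{\delta\sqrt T}.$$
Then $\rho a\le\lambda$. Let $\Pi$ be the projection onto $K'$, and let $\theta_0(\xi)$ be the almost surely unique maximizer of $\xi^\top\theta$ over $K'$. Use (17) with
$$c(u)=(u-\Pi u)/\lambda,\qquad \theta=\theta_0+\lambda\xi .$$

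We have $u-\theta=(\Pi u-\theta_0)+\lambda(c-\xi)$, and the projection inequality gives $c^\top(\Pi u-\theta_0)\ge0$. Hence
$$e^\top(u-\theta)\ge\rho|e|^2+a\big(h_{K'}(\xi)-\xi^\top\Pi u\big).$$
The bracket lies between $0$ and $|\xi|\operatorname{diam}K$. So $A_t\ge S_0$ in Lemma 2, where we take $S_0=\bar S$.

If $|\xi|\le\delta r_0/\lambda$, then $\theta\in K$. Average Lemma 2 over these $\xi$. Restoring the remaining $\xi$ changes the resulting bound by at most
$$\sigma\sqrt T\log(1/\delta)\operatorname{diam}(K)\ \mathbb E\big[|\xi|\mathbf 1\{|\xi|>\delta r_0/\lambda\}\big]=o(\sqrt T),$$
uniformly over controllers. By Lemma 3,
$$\mathbb E\,\xi^\top\Pi u_t=\mathbb E\,\hat\xi_t^\top\Pi u_t\le\mathbb E\,h_{K'}(\hat\xi_t)=\sqrt{t/T}\,w(K').$$
Since $w(K')=(1-\delta)w(K)$, it follows that
$$\rho J_T^*\ge(1-\delta)\,\sigma\sqrt T\,w(K)\int_0^{1-\delta}\frac{dx}{1+\sqrt x}-o(\sqrt T).$$
The integral tends to $2-2\log2$ as $\delta\to0$. ∎

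### A.7 Proof of Theorem 4

(a) Since $\operatorname{sp}''\le\operatorname{sp}'$, the potential (10) satisfies $\partial_t\Phi+\frac{\sigma^2}2\Delta\Phi\le0$. Since $\operatorname{sp}(x)\le\exp x$, we have $\Phi(0,0)\le D\ell/\beta$. For $\theta\in K_\ell$,
$$\theta_is_i\le\frac{|\theta_i|\gamma_T}\beta+\frac D\beta\max\{\beta|s_i|-\gamma_T,0\}.$$
Summing over $i$ gives $\theta^\top s-\Phi(T,s)\le D\ell\gamma_T/\beta$. Proposition 1 now yields
$$\rho J_T-S_0\le\frac{D\ell}\beta\Big(\Lambda+\frac{\sigma^2\beta^2T}2\Big)=\sigma D\ell\sqrt{2\Lambda T}.$$

(b) For the upper bound, apply Proposition 1 to $\Phi=\frac\lambda2\big(|s|^2+\sigma^2m(T-t)\big)$. Since $|u^*|^2\le\ell D^2$, the excess is at most $\lambda\sigma^2mT/2+\ell D^2/(2\lambda)$. Its minimum over $\lambda>0$ is $\sigma D\sqrt{\ell mT}$.

For the lower bound, put $\alpha=D\sqrt{\ell/m}$ and $T'=T-\rho\sigma\sqrt T/\alpha$. If $T'\le0$, the claimed bound is at most $S_0$, and it follows from Lemma 2 with $H=0$.

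Otherwise, take $H(t,u)=(a/\alpha)(u-\theta)$. Since $\rho a\le\alpha$, we have $A_t\ge S_0$. For each $\theta\in K_\ell$, Lemma 2 gives the lower bound $S_0+F(\theta)$, where
$$F(\theta)=\mathbb E_H\int_0^{T'}\frac a\alpha\,|u_t-\theta|^2dt .$$

For a linear controller, (2) is a linear Volterra equation. Its unique pathwise solution is affine in $\theta$. Thus $F$ is a polynomial of degree at most two on $\mathbb R^m$, and its average depends only on the first two moments of $\theta$.

The uniform law on vectors with exactly $\ell$ nonzero entries, each $\pm D$, is supported in $K_\ell$. It has mean zero and covariance $\alpha^2I$. Therefore $\sup_{K_\ell}F\ge\mathbb EF(\alpha\xi)$.

For $\theta=\alpha\xi$, the test is (17) with $c=u/\alpha$. Lemma 3 gives $\mathbb E|u_t-\alpha\xi|^2\ge\alpha^2m(1-t/T)$. Hence
$$\mathbb EF(\alpha\xi)\ge\frac{\alpha m\sigma T'}{\sqrt T}=\sigma D\sqrt{\ell mT}-\rho\sigma^2m .\qquad∎$$
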